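# A hybrid three-term conjugate gradient projection method with fixed storage for continuous equations with a Minty solution

Claude

*Autonomous unpublished manuscript*

**Abstract** Yin, Jian, Jiang, Liu and Wang proved that their hybrid three-term conjugate gradient projection method converges for solvable, monotone, Lipschitz continuous equations with convex constraints in $\mathbb R^n$. We add a coordinatewise correction that stores three more vectors and uses no further function values. In $\mathbb R^n$ and in $\ell^2$, the corrected iterates converge in norm to a solution whenever the mapping is continuous and a Minty solution exists. For any prescribed $p>2$, their $p$-variation has a bound that is independent of the dimension and depends on the mapping only through the initial distance to the Minty set. The best residual is $o(k^{-1/2})$ if the mapping is Lipschitz continuous near the limit. Under an additional error bound for the Minty set, a switching rule eventually turns the correction off and the convergence is linear. Examples show that the uncorrected method has neither the convergence property nor the variation bound.

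**Keywords** Derivative-free projection method · Three-term conjugate gradient method · Minty condition · Norm convergence · Fixed storage

**Mathematics Subject Classification (2010)** 65K10 · 65H10 · 47J25

## 1 Introduction

Let $\mathcal H$ be $\mathbb R^n$ or the real sequence space $\ell^2$. This paper concerns the constrained equations

$$F(x)=0,\quad x\in\mathcal C,\tag{1}$$

where $F:\mathcal H\to\mathcal H$ is continuous and $\mathcal C\subset\mathcal H$ is nonempty, closed and convex. We write $\mathcal S$ for the solution set and

$$\mathcal M=\{x^*\in\mathcal C:\ \langle F(z),z-x^*\rangle\ge0\ \text{ for all }z\in\mathcal H\}\tag{2}$$

for the set of Minty solutions. Taking $z=x^*-sF(x^*)$ and letting $s\downarrow0$ shows that $\mathcal M\subset\mathcal S$. The two sets coincide when $F$ is monotone or pseudo-monotone.

The condition $\mathcal M\ne\emptyset$ covers many other problems. For example, suppose a signal $x^*\in\mathcal C$ is observed through saturating measurements $\psi(\langle f_i,x^*\rangle)$, with $\psi$ nondecreasing and continuously differentiable. The gradient of the least-squares misfit is in general not monotone and may have many spurious zeros, yet $x^*\in\mathcal M$.

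Derivative-free projection methods (DFPMs) combine a cheap search direction with the hyperplane technique of Solodov and Svaiter [1]. Their main attraction is that they store only a few vectors. Yin et al. [2] proposed the hybrid three-term conjugate gradient projection (HTTCGP) method. Their main result [2, Theorem 1] states that the whole sequence converges to a solution if $\mathcal H=\mathbb R^n$, $\mathcal S\neq\emptyset$, and $F$ is monotone and Lipschitz continuous. For related DFPMs, Lipschitz continuity has been removed [3, 4] and monotonicity has been relaxed to pseudo-monotonicity [5]. Recently, Yoon et al. [6] obtained rates for an extragradient method with the same projection step under Hölder and $(L_0,L_1)$-Lipschitz conditions. In all these settings every solution is a Minty solution.

If only $\mathcal M\neq\emptyset$ is assumed, the standard argument gives merely subsequential convergence in $\mathbb R^n$. For quasimonotone variational inequalities, Liu and Yang [7] recovered convergence by assuming that only finitely many zeros fail to be Minty solutions. The closest result to ours is that of Ye and He [8], who proved convergence of the whole sequence for variational inequalities in $\mathbb R^n$ under continuity and the Minty condition alone. Burachik and Díaz Millán [9] treated point-to-set operators, and Bauschke, Chen and Wang [10] proved a norm convergence theorem of the same kind for quasi-nonexpansive mappings.

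The methods in [8–10] keep every half-space generated so far and project onto their intersection, so their storage and their subproblems grow with the iteration count. Haugazeau-type methods [11] have fixed storage, but their analysis needs the weak cluster points to lie in the target set, here $\mathcal M$.

It is therefore natural to ask whether the guarantee of [8] can be had at the storage cost of a DFPM. We are not aware of such a result in the literature. In this paper we obtain one by adding a correction step to the HTTCGP. Compared with [2, Theorem 1]:

- Monotonicity and solvability are replaced by $\mathcal M\ne\emptyset$, and Lipschitz continuity by continuity.
- Norm convergence holds in $\ell^2$ as well, without weak continuity, uniform continuity or boundedness of $F$ on bounded sets.
- The iterates obey a dimension-free $p$-variation bound for any prescribed $p>2$. The HTTCGP has no such bound even for monotone linear mappings in the plane.

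The number of additional vectors is three, whatever the dimension and the accuracy.

Section 2 explains the correction and states the algorithm. Section 3 proves convergence and rates. Section 4 shows that some modification of the HTTCGP is unavoidable and that exponents $p<2$ are impossible for a broad class of methods. Section 5 treats variational inequalities, and Section 6 concludes.

**Notation** We write $F_k=F(x_k)$, and $P_{\mathcal C}$ for the metric projection onto $\mathcal C$, which is nonexpansive. The $p$-variation of a finite or infinite sequence $\{x_k\}$ is

$$\operatorname{Var}_p=\sup_{k_0<\dots<k_I}\Big(\sum_{i<I}\|x_{k_{i+1}}-x_{k_i}\|^p\Big)^{1/p}.$$

## 2 Motivation and algorithm

We first recall one iteration of the HTTCGP [2]. The direction is $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-F_k+\Big(\frac{\langle F_k,y_{k-1}\rangle}{w_k}-\frac{\|y_{k-1}\|^2\langle F_k,d_{k-1}\rangle}{w_k^2}\Big)d_{k-1}+t_k\frac{\langle F_k,d_{k-1}\rangle}{w_k}\,y_{k-1},\tag{3}$$

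where $y_{k-1}=F_k-F_{k-1}$, $0\le t_k\le\bar t<1$ and

$$w_k=\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ \langle d_{k-1},y_{k-1}\rangle,\ \|F_{k-1}\|^2\}.$$

The steplength $\alpha_k$ is the largest $\alpha\in\{\varsigma,\varsigma\rho,\varsigma\rho^2,\dots\}$ such that

$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\,P_{[\lambda,\nu]}\big[\|F(x_k+\alpha d_k)\|\big]\,\|d_k\|^2.\tag{4}$$

With $z_k=x_k+\alpha_kd_k$, put

$$\xi_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2},\qquad u_k=P_{\mathcal C}[x_k-\gamma\xi_kF(z_k)],\qquad \ell_k=\gamma\xi_k\|F(z_k)\|.\tag{5}$$

The HTTCGP takes $x_{k+1}=u_k$.

If $\mathcal M\ne\emptyset$, then $\sum\ell_k^2<\infty$. This does not prevent the iterates from travelling forever along a continuum of zeros, because slow motion contributes almost nothing to that sum. We want every displacement to use up part of a finite energy, however slowly it is made.

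The idea comes from the stick–slip model of friction of Prandtl [12]; see also [13]. A particle dragged over a corrugated surface loses energy at each bump, at any speed. We attach such a particle to each coordinate. Dry friction of fixed size has been used in optimization [14], where it leads to approximate solutions. To reach exact solutions, we use a surface with bumps at all scales.

Fix an integer $m\ge3$ and set

$$b=2^m,\qquad r_j=b^{-j},\qquad p=\frac{2m+1}{m-2}=2+\frac5{m-2}.\tag{6}$$

The surface is the function

$$W(q)=\sum_{j\ge3}4^jr_j^2\sin^2\frac{\pi q}{2r_j},\tag{7}$$

whose derivative is a Weierstrass function. We have $W\ge0$, $W(0)=0$ and $|W'|\le\frac\pi2\sum_{j\ge3}2^{-j}<\frac25$.

The following rule turns real inputs $v_1,v_2,\dots$ into outputs $h_1,h_2,\dots$. Its state consists of an amplitude $a$ and a particle position $q$.

**Rule R** Set $a_0=q_0=0$. For $\tau\ge1$, let $j(\tau)$ be $3$ plus the exponent of $2$ in $\tau$.

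**(R1)** If $|v_\tau|>a_{\tau-1}$, set $a_\tau=2|v_\tau|$, $q_\tau=0$ and $h_\tau=v_\tau/2$.

**(R2)** Otherwise set $a_\tau=a_{\tau-1}$. If $a_\tau=0$, let $\kappa_\tau=0$. If $a_\tau>0$, let $\kappa_\tau$ minimize

$$\varphi_\tau(\kappa)=3\kappa^2-2\kappa\Big(\frac{v_\tau}{a_\tau}-q_{\tau-1}\Big)+W(q_{\tau-1}+\kappa)-W(q_{\tau-1})\tag{8}$$

over the three values $\kappa\in\{0,\pm r_{j(\tau)}\}$, with any fixed tie-breaking rule. Set $q_\tau=q_{\tau-1}+\kappa_\tau$ and $h_\tau=a_\tau\kappa_\tau$.

The corrected method runs one copy of Rule R for each coordinate.

**Algorithm 1**

**Step 0.** Choose $x_0\in\mathcal C$, $0\le\bar t<1$, $\mu,\varsigma,\sigma>0$, $0<\rho<1$, $0<\lambda\le\nu$, $0<\gamma<2$, $m\ge3$ and $\delta\ge0$. Set $B=\delta$, $N=1$ and $k=\tau=0$.

**Step 1.** If $F_k=0$, stop. Otherwise compute $d_k,\alpha_k,u_k,\ell_k$ by (3)–(5).

**Step 2.** If $\ell_k\le4^{-N}\delta$, set $B:=B+2^{-N}\delta$ and then $N:=N+1$.

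**Step 3.** If $\ell_k\le B$, call the iteration *free*, and set $B:=B-\ell_k$ and $g_k=0$. Otherwise call it *correcting* and set $\tau:=\tau+1$. In that case give the $i$-th coordinate of $u_k-x_0$ to the $i$-th copy of Rule R as its input $v_\tau$, and let the output $h_\tau$ be the $i$-th coordinate of $g_k$.

**Step 4.** Set $x_{k+1}=P_{\mathcal C}[u_k-g_k]$ and $k:=k+1$, and return to Step 1.

**Remark 1** (i) Beyond the storage of the HTTCGP, Algorithm 1 keeps three vectors ($x_0$, the amplitudes and the positions) and the scalars $B,N,\tau$. Each position is a multiple of some $r_j$ with $j\le3+\log_2\tau$ and is bounded by $6/5$ (Lemma 3). It therefore occupies $O(m\log(2\tau))$ bits.

(ii) For $l>j$, the $l$-th term of (7) is invariant under shifts by $r_j$. So (8) involves only $j(\tau)-2$ terms of the series, and $\sum_{\tau\le T}(j(\tau)-2)\le2T$. In $\mathbb R^n$, a correction thus costs one projection and, on average, $O(n)$ arithmetic operations and sine evaluations. In $\ell^2$, induction shows that the amplitude vector and $g_k$ belong to $\ell^2$.

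(iii) A free iteration is an HTTCGP iteration. Since $B\ge0$ throughout,

$$\sum_{k\ \text{free}}\ell_k\le\delta+\sum_{N\ge1}2^{-N}\delta=2\delta.\tag{9}$$

Free iterations are needed only for the linear rate in Theorem 2.

## 3 Convergence property

We work under the following assumptions.

**(A1)** The set $\mathcal M$ is nonempty. We write $D=\operatorname{dist}(x_0,\mathcal M)$.

**(A2)** The mapping $F$ is continuous on $\mathcal H$.

Put $c_1=1-(1+\bar t)^2/4$, $c_2=1+(1+\bar t)/\mu+1/\mu^2$ and $\chi=(2-\gamma)/\gamma$. The first lemma is essentially [2, Lemmas 2 and 3(i)]. We include the argument to show that it needs neither monotonicity nor a particular choice of $x_k$.

**Lemma 1** *Suppose that (A2) holds and that $F_0,\dots,F_k$ are nonzero. Then*

$$\langle F_k,d_k\rangle\le-c_1\|F_k\|^2,\qquad c_1\|F_k\|\le\|d_k\|\le c_2\|F_k\|.\tag{10}$$

*The line search terminates, $F(z_k)\ne0$, $\|u_k-x_k\|\le\ell_k$, and*

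$$0<\frac{\gamma\sigma\lambda\alpha_k^2\|d_k\|^2}{\|F(z_k)\|}\le\ell_k\le\gamma\|z_k-x_k\|.\tag{11}$$

*Proof* The inequalities (10) are clear for $k=0$. For $k\ge1$ let $A=\|y_{k-1}\|\,|\langle F_k,d_{k-1}\rangle|/w_k$. By (3),

$$\langle F_k,d_k\rangle\le-\|F_k\|^2+(1+\bar t)\|F_k\|A-A^2\le-c_1\|F_k\|^2.$$

The Cauchy–Schwarz inequality then gives the lower bound on $\|d_k\|$. The upper bound follows from (3) and $\|d_{k-1}\|\|y_{k-1}\|/w_k\le1/\mu$.

As $\alpha\to0$, the left side of (4) tends to $-\langle F_k,d_k\rangle>0$ and the right side tends to $0$. Hence the search terminates, and $\langle F(z_k),x_k-z_k\rangle\ge\sigma\lambda\alpha_k^2\|d_k\|^2>0$. The other claims follow from (5) and $x_k\in\mathcal C$. □

The next lemma describes a particle that does not move at scale $r_j$. Let $W_j$ be the sum of the terms of (7) with index at most $j$, and let $W_2=0$. The $l$-th term has second derivative $\frac{\pi^2}24^l\cos(\pi q/r_l)$, so

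$$|W_j''|\le M_j:=\tfrac{2\pi^2}{3}4^j.$$

**Lemma 2** *Let $j\ge3$ and $v,q\in\mathbb R$. Suppose that, for both signs,*

$$3r_j^2\mp2r_j(v-q)+W(q\pm r_j)-W(q)\ge0.\tag{12}$$

*Then*

(i) *$q$ is at distance greater than $r_j/8$ from every odd multiple of $r_j$;*

(ii) *$|2(v-q)-W_j'(q)|\le(3+M_j/2)\,r_j$.*

*Proof* By Remark 1(ii), we may replace $W$ by $W_j$ in (12). Taylor's formula then gives (ii).

Adding the two inequalities (12) gives

$$W_j(q+r_j)-2W_j(q)+W_j(q-r_j)\ge-6r_j^2.$$

The $j$-th term of (7) contributes exactly $2\cdot4^jr_j^2\cos(\pi q/r_j)$ to the left side. The earlier terms contribute at most $M_{j-1}r_j^2=\frac{\pi^2}64^jr_j^2$. If (i) failed, the left side would be at most

$$\Big(\frac{\pi^2}6-2\cos\frac\pi8\Big)4^jr_j^2\le-\frac{4^j}5r_j^2<-6r_j^2,$$

a contradiction. □

We now show that subtracting the outputs of Rule R dissipates energy, up to a bounded supply, with respect to every reference point $\eta$.

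**Lemma 3** *For any inputs, $\{a_\tau\}$ is nondecreasing, and for all $T\ge1$,*

$$|v_T|\le a_T,\qquad|q_T|\le\tfrac65,\qquad a_T^2\le16\sum_{\tau\le T}h_\tau^2.$$

*Moreover, for every $\eta\in\mathbb R$,*

$$\sum_{\tau\le T}\big[(v_\tau-h_\tau-\eta)^2-(v_\tau-\eta)^2\big]\le72\eta^2-\sum_{\tau\le T}h_\tau^2.\tag{13}$$

*Proof* The monotonicity of $a_\tau$ and the bound on $v_T$ are immediate. Before the first use of (R1), all inputs, outputs and states vanish. So we may assume that (R1) is used at some time $\tau\le T$. Its last use up to time $T$ has $|h_\tau|=a_T/4$, which gives the bound on $a_T$.

To bound $q_\tau$ by induction, consider a step (R2) with $\kappa=\kappa_\tau\ne0$, and write $q=q_{\tau-1}$. If $\kappa q<0$, then $|q_\tau|\le\max\{|q|,|\kappa|\}$. If $\kappa q\ge0$, then $\varphi_\tau(\kappa)\le0$, $|v_\tau|\le a_\tau$ and $|W'|\le2/5$ yield

$$3\kappa^2+2|\kappa||q|\le\tfrac{12}5|\kappa|,$$

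and so $|q_\tau|\le6/5$.

Divide the times up to $T$ into epochs, each beginning with a use of (R1). The amplitude is constant within an epoch and more than doubles from one epoch to the next. In an epoch of amplitude $A$, the first output has modulus $A/4$, and the others sum to $A$ times the final position. Therefore

$$\Big|\sum_{\tau\le T}h_\tau\Big|\le\Big(\frac14+\frac65\Big)\cdot2a_T\le3a_T.$$

At a step (R1) we have $h_\tau^2-2h_\tau v_\tau=-3h_\tau^2$. Put $U(q)=q^2+W(q)$. At a step (R2) within an epoch, (8) gives

$$\begin{aligned}h_\tau^2-2h_\tau v_\tau&=a_\tau^2\big[\varphi_\tau(\kappa_\tau)-\kappa_\tau^2-U(q_\tau)+U(q_{\tau-1})\big]\\&\le-h_\tau^2-a_\tau^2\big[U(q_\tau)-U(q_{\tau-1})\big].\end{aligned}$$

Over each epoch the differences of $U$ sum to a nonnegative number, because $U\ge0$ and the epoch starts with $U(0)=0$. Using $|h_\tau|=a_T/4$ at the last step (R1), we obtain

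$$\sum_{\tau\le T}(h_\tau^2-2h_\tau v_\tau)\le-\sum_{\tau\le T}h_\tau^2-\frac{a_T^2}8.$$

The left side of (13) equals the left side of this inequality plus $2\eta\sum_{\tau\le T}h_\tau$. The last quantity is at most $6|\eta|a_T\le a_T^2/8+72\eta^2$, which proves (13). □

The following estimate is the key step. It shows that the input cannot drift unless its increments or the outputs carry a definite amount of energy, no matter how long the time interval is. It can be viewed as a quantitative form of Ostrowski's observation [15] that a sequence with vanishing steps cannot keep crossing a gap in its cluster set.

**Lemma 4** *For any inputs and any $1\le\tau_1\le\tau_2$, let*

$$\mathcal E=\sum_{\tau=\tau_1}^{\tau_2}h_\tau^2+\sum_{\tau=\tau_1}^{\tau_2-1}(v_{\tau+1}-v_\tau)^2.$$

*Then*

$$|v_{\tau_2}-v_{\tau_1}|\le b^3\,a_{\tau_2}^{1-2/p}\,\mathcal E^{1/p}.\tag{14}$$

*Proof* The claim is trivial if $a_{\tau_2}=0$ or $\mathcal E=0$. Multiplying the inputs by a positive constant multiplies the amplitudes and outputs by that constant and leaves the positions unchanged. So we may assume that $a_{\tau_2}=1$ and $\mathcal E>0$. Put $\varepsilon_j=2^{-j-2}r_j^2$. We first prove that, for $j\ge3$,

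$$\mathcal E<\varepsilon_j\quad\Longrightarrow\quad|v_{\tau_2}-v_{\tau_1}|\le10\cdot4^jr_j.\tag{15}$$

Suppose that $\mathcal E<\varepsilon_j$. Then (R1) is not used in $[\tau_1,\tau_2]$, since its last use would give $h_\tau^2=1/16>\mathcal E$. Hence $a_\tau=1$ and $h_\tau=q_\tau-q_{\tau-1}$ throughout this interval.

Let $P=2^{j-2}$. For $\tau,\tau'\in[\tau_1,\tau_2]$ with $|\tau-\tau'|\le P$, the Cauchy–Schwarz inequality gives

$$\max\{|v_\tau-v_{\tau'}|,\ |q_\tau-q_{\tau'}|\}\le\sqrt{P\mathcal E}<r_j/4.\tag{16}$$

Call $\tau\in[\tau_1,\tau_2]$ a *visit* if $j(\tau)=j$. The integers with $j(\tau)=j$ form one residue class modulo $P$. If there is no visit, then $\tau_2-\tau_1<P$ and (15) follows from (16).

At a visit, $\kappa_\tau^2\le\mathcal E<r_j^2$ forces $\kappa_\tau=0$. Thus $\varphi_\tau(\pm r_j)\ge0$, and $(v_\tau,q_\tau)$ satisfies (12). By Lemma 2(i) and (16), no odd multiple of $r_j$ lies between the positions at two consecutive visits. So, if $\tau$ and $\tau'$ are the first and last visits, then $|q_\tau-q_{\tau'}|<2r_j$. Lemma 2(ii) now gives

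$$|v_\tau-v_{\tau'}|\le\Big(1+\frac{M_j}2\Big)2r_j+\Big(3+\frac{M_j}2\Big)r_j=(5+\pi^24^j)\,r_j.$$

By (16), the two end pieces $[\tau_1,\tau]$ and $[\tau',\tau_2]$ add at most $r_j/2$. Since $5.5+\pi^24^j\le10\cdot4^j$ for $j\ge3$, (15) follows.

By (6), $4^jr_j=2^{-(m-2)j}=(4\varepsilon_j)^{1/p}$. If $\mathcal E<\varepsilon_3$, apply (15) with the largest $j$ such that $\mathcal E<\varepsilon_j$. Then $\mathcal E\ge\varepsilon_{j+1}$, and

$$|v_{\tau_2}-v_{\tau_1}|\le10\cdot2^{m-2}(4\mathcal E)^{1/p}\le b^3\mathcal E^{1/p}.$$

If $\mathcal E\ge\varepsilon_3$, then $|v_{\tau_2}-v_{\tau_1}|\le2\le2\cdot2^{3(m-2)}(4\mathcal E)^{1/p}\le b^3\mathcal E^{1/p}$. □

We return to Algorithm 1 and define its accumulated energy by

$$E_k=\sum_{i<k}\big(\ell_i^2+\|g_i\|^2\big)+2\delta\sum_{i<k,\ i\ \text{free}}\ell_i.$$

The next lemma is the only step in the proof of convergence that uses the Minty condition.

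**Lemma 5** *Suppose that (A1) and (A2) hold. For every $x^*\in\mathcal M$ and every $k$,*

$$\|u_k-x^*\|^2\le\|x_k-x^*\|^2-\chi\ell_k^2.\tag{17}$$

*Furthermore,*

$$\sum_{i<k}\big(\chi\ell_i^2+\|g_i\|^2\big)\le73D^2,\qquad E_k\le\frac{146D^2}{2-\gamma}+4\delta^2.\tag{18}$$

*Proof* By (2), $\langle F(z_k),x_k-x^*\rangle\ge\langle F(z_k),x_k-z_k\rangle=\xi_k\|F(z_k)\|^2$. Hence

$$\|u_k-x^*\|^2\le\|x_k-x^*\|^2-2\gamma\xi_k^2\|F(z_k)\|^2+\ell_k^2,$$

which is (17). Step 4 then gives

$$\|x_{i+1}-x^*\|^2\le\|x_i-x^*\|^2-\chi\ell_i^2+\big[\|u_i-g_i-x^*\|^2-\|u_i-x^*\|^2\big].$$

The bracket vanishes at free iterations. Apply (13) in each coordinate, with $\eta$ the corresponding coordinate of $x^*-x_0$. This shows that the brackets for $i<k$ sum to at most $72\|x^*-x_0\|^2-\sum_{i<k}\|g_i\|^2$.

Summing over $i<k$ and taking the infimum over $x^*\in\mathcal M$ proves the first part of (18). The second part follows from (9) and $\max\{1,1/\chi\}\le2/(2-\gamma)$. □

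Summing Lemma 4 over the coordinates bounds the distance between any two iterates by the energy spent between them.

**Lemma 6** *Suppose that (A2) holds. For all $k<l$,*

$$\|x_l-x_k\|\le5b^3\,E_l^{1/2-1/p}\,(E_l-E_k)^{1/p}.\tag{19}$$

*Proof* Let $\Delta=E_l-E_k$, and let $\Lambda$ be the sum of $\ell_i$ over the free iterations $i\in[k,l)$. By (9), $\Lambda^2\le2\delta\Lambda$, so

$$\sum_{i=k}^{l-1}\big(\ell_i^2+\|g_i\|^2\big)+\Lambda^2\le\Delta.\tag{20}$$

Note also that $\sqrt\Delta\le E_l^{1/2-1/p}\Delta^{1/p}$ and $\|x_{i+1}-u_i\|\le\|g_i\|$. If all iterations in $[k,l)$ are free, then $\|x_l-x_k\|\le\Lambda\le\sqrt\Delta$ and (19) holds.

Otherwise, let $k(\tau)$ denote the $\tau$-th correcting iteration, and let $k(\tau_1),\dots,k(\tau_2)$ be those in $[k,l)$. For $\tau_1\le\tau<\tau_2$,

$$\|u_{k(\tau+1)}-u_{k(\tau)}\|\le\|g_{k(\tau)}\|+\Lambda_\tau+\ell_{k(\tau+1)},$$

where $\Lambda_\tau$ is the sum of $\ell_i$ over the free iterations between $k(\tau)$ and $k(\tau+1)$. Since $\sum_\tau\Lambda_\tau^2\le\Lambda^2$, (20) shows that the squares of the left sides sum to at most $3\Delta$.

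Thus the quantities $\mathcal E$ of Lemma 4, summed over all coordinates, total at most $4\Delta$. By Lemma 3, the squared amplitudes at time $\tau_2$ total at most $16E_l$. Square (14), sum over the coordinates, and apply Hölder's inequality with exponents $p/(p-2)$ and $p/2$. This gives

$$\|u_{k(\tau_2)}-u_{k(\tau_1)}\|\le b^3(16E_l)^{1/2-1/p}(4\Delta)^{1/p}\le4b^3E_l^{1/2-1/p}\Delta^{1/p}.$$

Finally, by (20),

$$\|u_{k(\tau_1)}-x_k\|+\|x_l-u_{k(\tau_2)}\|\le\Lambda+\ell_{k(\tau_1)}+\|g_{k(\tau_2)}\|\le\sqrt{3\Delta}.$$

Adding the last two estimates proves (19). □

It remains to identify the limit. In $\ell^2$ a continuous mapping may be unbounded on bounded sets, so here we use the particular form of the direction (3).

**Lemma 7** *Suppose that (A2) holds. Let $\{x_k\}\subset\mathcal C$ be any infinite sequence with $F_k\ne0$, and define $d_k,\alpha_k,\ell_k$ by (3)–(5). If $x_k\to\bar x$ and $\ell_k\to0$, then $\bar x\in\mathcal S$.*

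*Proof* Since $\mathcal C$ is closed, $\bar x\in\mathcal C$. Suppose that $\bar F:=F(\bar x)\ne0$. Then $y_{k-1}\to0$, the sequence $\{d_k\}$ is bounded by (10), and $w_k\ge\|F_{k-1}\|^2$ stays away from zero. Hence (3) gives $d_k\to-\bar F$.

Pass to a subsequence along which $\alpha_k\to\bar\alpha\in[0,\varsigma]$. Along it, $z_k\to\bar x-\bar\alpha\bar F$, so $F(z_k)$ is bounded. If $\bar\alpha>0$, then (11) contradicts $\ell_k\to0$. If $\bar\alpha=0$, then eventually $\alpha_k/\rho$ is a rejected trial step, so

$$-\langle F(x_k+\rho^{-1}\alpha_kd_k),d_k\rangle<\sigma\nu\rho^{-1}\alpha_k\|d_k\|^2.$$

In the limit $\|\bar F\|^2\le0$, again a contradiction. □

We can now prove the main result.

**Theorem 1** *Let $\mathcal H$ be $\mathbb R^n$ or $\ell^2$, and suppose that (A1) and (A2) hold. Then Algorithm 1 either stops at a solution of (1) or generates a sequence that converges in norm to a solution of (1). In both cases, with $p=2+5/(m-2)$,*

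$$\operatorname{Var}_p\le5\cdot8^m\Big(\frac{146D^2}{2-\gamma}+4\delta^2\Big)^{1/2}.\tag{21}$$

*Proof* By Lemma 1 the algorithm is well defined, and it stops only at a point of $\mathcal S$. By (18), $E_\infty:=\sup_kE_k$ is finite. Inequality (19) gives

$$\|x_l-x_k\|^p\le(5b^3)^pE_\infty^{p/2-1}(E_l-E_k),\qquad k<l.$$

Summing along any increasing sequence of indices yields $\operatorname{Var}_p\le5b^3E_\infty^{1/2}$, which proves (21).

If the run is infinite, the same inequality shows that $\{x_k\}$ is a Cauchy sequence, because $\{E_k\}$ converges. Also $\ell_k\to0$ by (18). Lemma 7 shows that the limit belongs to $\mathcal S$. □

**Remark 2** (i) Let $V$ be the right side of (21). There are at most $(V/\varepsilon)^p$ non-overlapping index intervals over which the iterate moves by $\varepsilon$ or more. This number involves neither the dimension nor a modulus of continuity of $F$.

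(ii) Lemmas 6 and 7 do not use (A1). So, for every continuous $F$, either Algorithm 1 stops at or converges to a solution, or the computable numbers $E_k$ tend to infinity. In the latter case (18) shows that $\mathcal M=\emptyset$.

The final result of this section shows that the usual rates of DFPMs survive the correction.

**Theorem 2** *Suppose that (A1) and (A2) hold and that the run is infinite, with limit $\bar x$. Suppose also that $F$ is Lipschitz continuous near $\bar x$.*

(i) *We have $\sum_k\|F_k\|^2<\infty$, and hence $\min_{i\le k}\|F_i\|=o(k^{-1/2})$.*

(ii) *Suppose in addition that $\delta>0$ and that, for some $\zeta>0$, $\operatorname{dist}(x,\mathcal M)\le\zeta\|F(x)\|$ for all $x\in\mathcal C$ near $\bar x$. Then only finitely many iterations are correcting, and $x_k\to\bar x$ R-linearly.*

*Proof* (i) Let $L$ be a Lipschitz constant near $\bar x$. Since $F_k\to0$, (10) shows that all trial points of iteration $k$ lie in the corresponding neighborhood for large $k$. If $\alpha_k<\varsigma$, then the rejection of $\alpha_k/\rho$ and (10) give, as in [2, Lemma 3(ii)],

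$$c_1\|F_k\|^2<(L+\sigma\nu)\rho^{-1}\alpha_kc_2^2\|F_k\|^2.$$

So $\alpha_k$ stays away from zero. Moreover $\|F(z_k)\|\le(1+L\varsigma c_2)\|F_k\|$ for large $k$. By (10) and (11), there is $c_3>0$ such that $\ell_k\ge c_3\|F_k\|$ for large $k$. Now (18) gives the summability, and the rate follows from

$$\frac k2\min_{i\le k}\|F_i\|^2\le\sum_{k/2\le i\le k}\|F_i\|^2\to0.$$

(ii) Write $\operatorname d(x)=\operatorname{dist}(x,\mathcal M)$ and $Z=\zeta/c_3$. There is $K$ such that $0<\operatorname d(x_k)\le Z\ell_k$ for $k\ge K$. By (17), $\operatorname d(u_k)^2\le\operatorname d(x_k)^2-\chi\ell_k^2$. Therefore, for $k\ge K$,

$$\ell_k\le\frac{2Z}\chi\big(\operatorname d(x_k)-\operatorname d(u_k)\big),\qquad\operatorname d(u_k)^2\le\Big(1-\frac\chi{Z^2}\Big)\operatorname d(x_k)^2.\tag{22}$$

Put $\Gamma=2Z^2/\chi$. If $K\le k\le l$ and the iterations $k,\dots,l-1$ are free, the first inequality telescopes to $\sum_{i=k}^l\ell_i\le\Gamma\ell_k$.

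Since $\ell_k\to0$ and $\delta>0$, the test in Step 2 succeeds infinitely often. Choose $k\ge K$ at which it succeeds with $2^N\ge\Gamma$. After that step,

$$B\ge2^{-N}\delta\ge\Gamma4^{-N}\delta\ge\Gamma\ell_k.$$

By induction, every iteration $l\ge k$ is free, because on reaching its Step 3 we have $B\ge\Gamma\ell_k-\sum_{i=k}^{l-1}\ell_i\ge\ell_l$.

From then on $x_{l+1}=u_l$. By (22), $\operatorname d(x_l)$ decreases geometrically and $\|x_l-\bar x\|\le\sum_{i\ge l}\ell_i\le(2Z/\chi)\operatorname d(x_l)$. □

When $F$ is pseudo-monotone, $\mathcal M=\mathcal S$ and the hypothesis in (ii) is the standard local error bound.

## 4 Examples and sharpness

We first show that both conclusions of Theorem 1 fail for the HTTCGP itself, run with zero tolerance. Let $J$ be the counterclockwise rotation of $\mathbb R^2$ through a right angle.

**Proposition 1** *Let $\mathcal C=\mathbb R^2$, fix any admissible parameters of the HTTCGP, and let $\eta>0$ satisfy $\vartheta:=\varsigma c_2\eta\le1/4$.*

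(i) *The mapping*

$$F(x)=\eta\Big(\frac{\|x\|^2-1}{\|x\|^2+1}\Big)^2Jx$$

*is real analytic and Lipschitz continuous, and $0\in\mathcal M$. For every $x_0$ with $\|x_0\|>1$, the cluster points of the HTTCGP sequence fill a circle.*

(ii) *Let $F(x)=\eta Jx$, which is monotone, and let $\|x_0\|=1$. For every $p\ge1$, the $p$-variation of the HTTCGP sequence tends to infinity as $\eta\downarrow0$.*

*Proof* Both mappings are analytic with bounded derivative and have the form $F(x)=\psi(x)Jx$ with $0\le\psi\le\eta$. Thus $\langle F(z),z\rangle=0$ for all $z$, so $0\in\mathcal M$, and (5) gives

$$x_{k+1}=x_k-\ell_k\frac{Jz_k}{\|z_k\|},\qquad\|x_{k+1}\|^2=\|x_k\|^2-\chi\ell_k^2.\tag{23}$$

By Lemma 1, $\|z_k-x_k\|\le\vartheta\|x_k\|$ and $\ell_k\le2\vartheta\|x_k\|$. It follows that $\langle x_k,x_{k+1}\rangle>0$ and

$$-\langle Jx_k,x_{k+1}\rangle=\ell_k\frac{\langle x_k,z_k\rangle}{\|z_k\|}\in\Big[\tfrac12\ell_k\|x_k\|,\ \ell_k\|x_k\|\Big].$$

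So each step turns clockwise through an angle $\theta_k\in(0,\pi/2)$ with

$$\frac{\ell_k}{2\|x_0\|}\le\sin\theta_k\le\frac{\ell_k}{\|x_{k+1}\|}.\tag{24}$$

(i) Let $s_k=\|x_k\|^2-1$. If $s_k>0$, then Lemma 1 gives

$$\ell_k\le\gamma\vartheta\,\frac{s_k^2\sqrt{1+s_k}}{(2+s_k)^2}.$$

Hence $\chi\ell_k^2\le s_k/16$ and $\ell_k\le s_k$. By (23), $s_{k+1}\ge s_k\max\{15/16,\,1-\chi\ell_k\}>0$, so the run is infinite.

If $\sum\ell_k$ were finite, then $\inf s_k>0$ and $\{x_k\}$ would converge to a point where $F\ne0$, contrary to Lemma 7. Thus $\sum\ell_k=\infty$, while $\ell_k\to0$ by (23). By (24), $\theta_k\to0$ and $\sum\theta_k=\infty$. Since $\|x_k\|$ decreases to a limit that is at least $1$, the claim follows.

(ii) By [2, Theorem 1], $x_k\to0$. Let $K$ be the first index with $\|x_K\|<1/2$. From (23) and $\ell_k\le2\vartheta$ we get $\sum_{k<K}\ell_k\ge3/(8\chi\vartheta)$. By (24), $\sum_{k<K}\theta_k\ge3/(16\chi\vartheta)$, which tends to infinity as $\eta\downarrow0$.

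Hence $x_0,\dots,x_{K-1}$ contains a subsequence, of length tending to infinity, whose consecutive members make an angle between $\pi/2$ and $\pi$. These members have norm at least $1/2$, so consecutive ones are at distance at least $1/2$. □

Next we show that the exponent in (21) cannot be pushed below $2$, whatever the storage. Call a deterministic method *local* if there is a constant $\Theta>0$ such that iteration $k$ evaluates $F$ only at $x_k$ and at finitely many points within distance $\Theta\|F_k\|$ of $x_k$. Algorithm 1, with a deterministic choice of $t_k$, is local with $\Theta=\varsigma c_2$. The proof uses the resisting oracle technique of Nemirovski and Yudin [16].

**Proposition 2** *Let $\mathcal C=\mathcal H=\ell^2$ and $x_0=0$. Suppose that a local method stops at or converges to a solution for every Lipschitz continuous $F$ with $\mathcal M\ne\emptyset$. Then, for $1\le p<2$, the $p$-variation of its iterates is unbounded over such mappings with $D\le1$.*

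*Proof* Fix an integer $I\ge1$. Put $c=I^{-1/2}$, $\eta=c/(4\Theta\sqrt I)$ and $\psi(s)=\min\{1,\max\{0,s\}\}$. Given orthonormal vectors $f_1,\dots,f_i$ with $i\le I$, define

$$F^i(x)=-\eta\sum_{l\le i}\Big[\psi(c-\langle f_l,x\rangle)\prod_{s<l}\psi(\langle f_s,x\rangle-c/2)\Big]f_l.$$

This mapping is Lipschitz continuous and satisfies $\|F^i\|\le c/(4\Theta)$. The point $c\sum_{l\le i}f_l$ is a Minty solution of norm at most $1$. By induction on $l$, every zero of $F^i$ satisfies $\langle f_l,x\rangle\ge c$ for all $l\le i$. So the run on $F^i$ has a first index $k_i$ with $\langle f_i,x_{k_i}\rangle>c/4$.

All points evaluated in iterations $k<k_i$ satisfy $\langle f_i,x\rangle\le c/2$. On this half-space $F^{i'}=F^i$ for every $i'>i$, whichever further vectors are chosen. Hence the runs on these mappings share the iterates $x_0,\dots,x_{k_i}$.

Choose $f_1$ arbitrarily, and choose each $f_{i+1}$ orthogonal to $f_1,\dots,f_i$ and to $x_0,\dots,x_{k_i}$. In the run on $F^I$ we then have $0=k_0<k_1<\dots<k_I$ and $\|x_{k_{i+1}}-x_{k_i}\|>c/4$. Therefore $\operatorname{Var}_p\ge I^{1/p-1/2}/4$, which is unbounded in $I$. □

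## 5 Applications in variational inequalities

The correction also applies to the problem studied in [8]: find $\bar x\in\mathcal C$ such that $\langle F(\bar x),x-\bar x\rangle\ge0$ for all $x\in\mathcal C$. Here $F$ need only be defined on $\mathcal C$, and the Minty set is

$$\mathcal M_{\mathcal C}=\{x^*\in\mathcal C:\ \langle F(z),z-x^*\rangle\ge0\ \text{ for all }z\in\mathcal C\}.$$

We replace Step 1 by a search of the type introduced by Iusem and Svaiter [17], with $0<\sigma<1$.

**Step 1′.** Set $d_k=P_{\mathcal C}[x_k-F_k]-x_k$, and stop if $d_k=0$. Otherwise let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with $-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\|d_k\|^2$. Set $z_k=x_k+\alpha_kd_k$ and compute $u_k,\ell_k$ by (5).

**Corollary 1** *Let $\mathcal H$ be $\mathbb R^n$ or $\ell^2$, let $F$ be continuous on $\mathcal C$, and let $\mathcal M_{\mathcal C}\ne\emptyset$. Then Algorithm 1 with Step 1′ stops at, or converges in norm to, a solution of the variational inequality. Moreover, (21) holds with $D=\operatorname{dist}(x_0,\mathcal M_{\mathcal C})$.*

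*Proof* The projection inequality gives $-\langle F_k,d_k\rangle\ge\|d_k\|^2$, and $d_k=0$ exactly when $x_k$ is a solution. So the search terminates, $z_k\in\mathcal C$, and

$$\ell_k\ge\gamma\sigma\alpha_k\|d_k\|^2/\|F(z_k)\|>0.$$

The proofs of Lemmas 5 and 6 apply unchanged with $\mathcal M_{\mathcal C}$ in place of $\mathcal M$. They give (21) and, for an infinite run, $x_k\to\bar x\in\mathcal C$ and $\ell_k\to0$.

By continuity, $d_k\to\bar d=P_{\mathcal C}[\bar x-F(\bar x)]-\bar x$. Suppose that $\bar d\ne0$, and pass to a subsequence with $\alpha_k\to\bar\alpha$. If $\bar\alpha>0$, then $F(z_k)$ converges along it, and the lower bound on $\ell_k$ contradicts $\ell_k\to0$. If $\bar\alpha=0$, the rejected steps give $-\langle F(\bar x),\bar d\rangle\le\sigma\|\bar d\|^2$, which contradicts $-\langle F(\bar x),\bar d\rangle\ge\|\bar d\|^2$. Hence $\bar d=0$. □

Thus the convergence guarantee of Ye and He [8] holds under the same hypotheses, with a fixed number of stored vectors and with projections onto $\mathcal C$ only.

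## 6 Conclusions

A coordinatewise correction with three additional vectors makes the HTTCGP converge in norm, in $\mathbb R^n$ and in $\ell^2$, for every continuous mapping with a Minty solution. It also gives a dimension-free $p$-variation bound for any prescribed $p>2$. Under local Lipschitz continuity and an error bound for the Minty set, the method with $\delta>0$ eventually performs only HTTCGP iterations and converges linearly.

These theorems concern the corrected method; by Proposition 1, Theorem 1 is false for the original one. The correction depends on a choice of orthonormal basis, and the limit is a solution but need not be a Minty solution. The constants have not been optimized, and no numerical experiments were carried out. We do not know whether the endpoint $p=2$ can be reached by a correction of this kind.
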